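# The Single-Center Closure of the Multilinear Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a running intersection inequality exactly one edge, the center, has a negative coefficient. We ask how much more can be gained from inequalities of this form, and define the single-center closure of the multilinear polytope by all valid inequalities with at most one negative edge coefficient. We prove that a hypergraph is β-acyclic if and only if this closure equals the running intersection relaxation for each of its partial hypergraphs. More generally, on a β-acyclic hypergraph the relaxation is exact for every objective in which no two negative edges share a kite. This contains the known convex hull theorem for kite-free β-acyclic hypergraphs. For β-acyclic hypergraphs we also give a combinatorial separation algorithm, and we determine which running intersection inequalities define facets for their support hypergraph.

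**Keywords:** multilinear polytope • running intersection inequalities • β-acyclic hypergraphs • sign patterns • separation

## 1. Introduction

### 1.1. Multilinear Polytopes and Their Relaxations

Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes. Maximizing a binary polynomial whose nonlinear monomials are the edges of $G$ amounts to maximizing a linear function over the *multilinear polytope*

$$\mathrm{MP}_G:=\operatorname{conv}\Big\{z\in\{0,1\}^{V+E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\},$$

which is full dimensional (Del Pia and Khajavirad [8]). Its simplest relaxation is the *standard linearization* $\mathrm{MP}^{\rm LP}_G$, given by $0\le z_v\le 1$ for $v\in V$, by $0\le z_e\le z_v$ for $v\in e\in E$, and by $z_e\ge\sum_{v\in e}z_v-|e|+1$ for $e\in E$.

Several relaxations correspond precisely to a degree of acyclicity. The standard linearization equals $\mathrm{MP}_G$ if and only if $G$ is Berge-acyclic [5, 9]. The flower relaxation corresponds in the same way to γ-acyclicity [9], and the complete edge relaxation to α-acyclicity [12].

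The running intersection relaxation $\mathrm{MP}^{\rm RI}_G$ of Del Pia and Khajavirad [10] does not fit this pattern. It equals $\mathrm{MP}_G$ for kite-free β-acyclic hypergraphs, but it fails on a β-acyclic hypergraph with four nodes. The multilinear polytope of every β-acyclic hypergraph is now known to have a polynomial-size extended formulation [11]. That result does not say what $\mathrm{MP}^{\rm RI}_G$ describes when it differs from $\mathrm{MP}_G$.

Our starting point is a feature common to many cutting planes. We call a valid inequality $az\le\alpha$ for $\mathrm{MP}_G$ *single-center* if $a_e<0$ for at most one edge $e$. Its node coefficients are unrestricted. Flower and running intersection inequalities are single-center. So are extended flower inequalities (Khajavirad [17]), odd β-cycle inequalities with one negative edge (Del Pia and Di Gregorio [6]), and the recent spanning-tree inequalities of Dettori and Di Gregorio [14]. These families have been compared with one another. To our knowledge, it has not been asked when one of them implies *all* single-center inequalities.

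### 1.2. Our Contribution

Let $\mathrm{MP}^{\rm SC}_G$, the *single-center closure*, be the set of points that satisfy all single-center inequalities. We prove that

$$\mathrm{MP}^{\rm RI}_G=\mathrm{MP}^{\rm SC}_G\qquad\text{for every β-acyclic hypergraph }G,$$

and that no larger class closed under deleting edges has this property (Theorem 2). Hence, on β-acyclic hypergraphs, no family of cuts with one negative edge coefficient can improve on running intersection inequalities. On these hypergraphs the relaxation also has a description without inequalities. It consists of the coordinatewise minima of points of $\mathrm{MP}_G$ with equal node coordinates.

We derive this from a theorem that allows many negative edges (Theorem 1). On a β-acyclic hypergraph, the relaxation can be inexact for an objective only if some kite has a negative center, two positive neighbors, and two of their common nodes in a second negative edge. The convex hull theorem of [10] is a special case, and our proof does not use it.

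We obtain three further results for β-acyclic hypergraphs.

- We characterize the running intersection inequalities that define facets for their support hypergraph (Theorem 3). Such a characterization was left open in [10].
- We separate running intersection inequalities in linear time per center, given a nest ordering (Theorem 4). Polynomial algorithms were known for fixed rank [13] and in the kite-free case [9, 10].
- We show that inequalities with at most $\ell$ negative edge coefficients can leave a valid inequality violated by a factor $\Omega(\log|V|/\ell)$ (Theorem 5).

Sign patterns for which the standard linearization is exact were studied by Buchheim et al. [5]. Xu and Liberti [20] build relaxations from nonnegative polynomials with restricted signs, and Proposition 1(ii) below is in the spirit of their work. In probability, running intersection inequalities are relatives of the bound of Hunter [16], and Boros et al. [3] characterize classical bounds of that kind by restricting a dual linear program. Our induction eliminates nest points, as in [7, 11], and its last step uses the gluing along a chain of edges from [11]. The new ingredient is an exchange of neighbors between two running intersection inequalities (Lemma 5).

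### 1.3. Organization

Section 2 rewrites running intersection inequalities as integrals of component counts and describes the single-center closure. Section 3 contains the characterizations and the separation algorithm. Section 4 considers inequalities with several negative edges. The main technical result is proved in Section 5.

## 2. The Single-Center Closure

A *family* is a finite multiset of subsets of $V$, possibly including singletons and the empty set. Repeated sets count as distinct members. We write $K+f$, $K-f$, and $K+A$ for adding a member, deleting a member, and taking a multiset union. A *partial hypergraph* of $G$ is a hypergraph $(V,E')$ with $E'\subseteq E$.

The points of $\mathrm{MP}_G$ are exactly the vectors with $z_v=\Pr[v\in W]$ and $z_e=\Pr[e\subseteq W]$ for some random set $W\subseteq V$.

### 2.1. Running Intersection Inequalities

An ordering $p_1,\dots,p_m$ of a family is a *running intersection ordering* if, for each $k\ge2$, the set
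$$N_k:=p_k\cap(p_1\cup\dots\cup p_{k-1})$$
is contained in some $p_j$ with $j<k$. We put $N_1:=\emptyset$.

Let $e_0\in E$, and let $K=\{e_1,\dots,e_m\}$ be a set of other edges that meet $e_0$. Assume that $e_0\cap e_1,\dots,e_0\cap e_m$ is a running intersection ordering. Let $R:=e_0\setminus\bigcup_{k=1}^m e_k$, and choose $u_k\in N_k$ whenever $N_k\neq\emptyset$. The corresponding *running intersection inequality* is

$$\sum_{k=1}^m z_{e_k}+\sum_{v\in R}z_v-\sum_{k:N_k\ne\emptyset}z_{u_k}-z_{e_0}\le |R|+|\{k:N_k=\emptyset\}|-1. \tag{1}$$

It has *center* $e_0$ and *neighbors* $K$. Its *support hypergraph* consists of these edges and their nodes. Inequality (1) is valid for $\mathrm{MP}_G$ [10, proposition 1]. Adding all such inequalities to $\mathrm{MP}^{\rm LP}_G$ gives $\mathrm{MP}^{\rm RI}_G$. All inequalities in this description are single-center, so

$$\mathrm{MP}_G\subseteq \mathrm{MP}^{\rm SC}_G\subseteq \mathrm{MP}^{\rm RI}_G. \tag{2}$$

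### 2.2. A Level-Set Formula

For $U\subseteq V$ and a family $K$, let $\Gamma(U,K)$ be the bipartite graph with sides $U$ and $K$ in which $u$ is adjacent to $f$ when $u\in f$. Let $\kappa(U,K)$ be its number of components, counting isolated vertices on both sides.

Suppose that we are given $z_v\in[0,1]$ for $v\in V$ and a real number $z_f$ for each $f\in K$. For $S\subseteq V$ and $t\in(0,1)$, let
$$S_t:=\{v\in S:z_v<t\},\qquad \mu(S):=\min_{v\in S}z_v,\qquad \mu(\emptyset):=1.$$
Thus $\mu(S)$ is the measure of the set of $t$ with $S_t=\emptyset$. Define

$$\lambda(S,K):=1+\sum_{f\in K}z_f-\int_0^1\kappa(S_t,K)\,dt. \tag{3}$$

The integral is a Lovász extension [18] of the component count.

**Lemma 1.** *In the setting of (1), the inequality $z_{e_0}\ge\lambda(e_0,K)$ holds if and only if (1) holds for every choice of the nodes $u_k$. Moreover, $\lambda(e_0,K)$ is convex in $z$.*

**Proof.** Let $U\subseteq e_0$. Build $\Gamma(U,K)$ by starting from the isolated nodes $U\cap R$ and adding $e_1,\dots,e_m$ in order, each together with its nodes in $U$. The member $e_k$ meets the earlier graph in $N_k\cap U$, and these nodes are all adjacent to one earlier member. Hence the number of components grows by one if $N_k\cap U=\emptyset$, and is unchanged otherwise. Integrating gives

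$$\lambda(e_0,K)=1+\sum_{k=1}^m z_{e_k}-\sum_{v\in R}(1-z_v)-\sum_{k=1}^m\mu(N_k). \tag{4}$$

Both statements follow. □

Formula (3) does not refer to an ordering, which makes it easy to modify $S$ and $K$.

**Lemma 2.** *The following hold.*

(i) *If $v\in S$ and no member of $K$ contains $v$, then $\lambda(S,K)=\lambda(S\setminus\{v\},K)-(1-z_v)$.*

(ii) *If exactly one member of $K$ contains $v$, then $\lambda(S,K)=\lambda(S\setminus\{v\},K)$.*

(iii) *We have $\lambda(S,K+f)\ge\lambda(S,K)+z_f-\mu(S\cap f)$. Equality holds if and only if, for every $t$, the set $f\cap S_t$ meets at most one component of $\Gamma(S_t,K)$.*

(iv) *If $f\in K$, $z_f\le\mu(S\cap f)$, and $S\cap f$ is contained in another member of $K$, then $\lambda(S,K-f)\ge\lambda(S,K)$.*

**Proof.** Whenever $v\in S_t$, it is an isolated vertex in case (i) and a leaf in case (ii). For (iii), adding $f$ changes the number of components by one minus the number of components that $f\cap S_t$ meets. Part (iv) follows from the equality case of (iii). □

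### 2.3. Two Descriptions of the Closure

Let $s:=|V|+\sum_{e\in E}|e|$ denote the size of $G$.

**Proposition 1.** *Let $G$ be any hypergraph.*

(i) *A point belongs to $\mathrm{MP}^{\rm SC}_G$ if and only if it is the coordinatewise minimum of finitely many points of $\mathrm{MP}_G$ with equal node coordinates.*

(ii) *The set $\mathrm{MP}^{\rm SC}_G$ has an extended formulation with $O(s^2)$ variables and constraints.*

**Proof.** Given node coordinates $z_v\in[0,1]$, let $\hat z$ have these node coordinates and $\hat z_e=\mu(e)$ for $e\in E$. Taking $W=V\setminus V_t$ with $t$ uniform shows that $\hat z\in\mathrm{MP}_G$. Every $z\in \mathrm{MP}^{\rm LP}_G$ satisfies $z\le\hat z$, and hence satisfies all valid inequalities without negative edge coefficients.

For $e\in E$, let $C_e$ be the cone of vectors that are zero on $V$, nonnegative on $e$, and nonpositive on the other edges. Let $Q_e:=\mathrm{MP}_G+C_e$. The valid inequalities of $Q_e$ are those of $\mathrm{MP}_G$ with $a_e\le0$ and $a_f\ge 0$ for $f\ne e$. Therefore

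$$\mathrm{MP}^{\rm SC}_G=\mathrm{MP}^{\rm LP}_G\cap\bigcap_{e\in E}Q_e. \tag{5}$$

(i) Let $z$ be such a minimum, and let $az\le\alpha$ be single-center. Among the given points, choose $\tilde z$ attaining the minimum on the negative edge, if there is one. Then $az\le a\tilde z\le\alpha$.

Conversely, let $z\in\mathrm{MP}^{\rm SC}_G$ and $e\in E$. By (5), there is $\tilde z\in\mathrm{MP}_G$ with $z-\tilde z\in C_e$. The segment from $\tilde z$ to $\hat z$ contains a point $z^e\ge z$ that agrees with $z$ on $V$ and on $e$. The minimum of $\hat z$ and these points is $z$.

(ii) Fix $e$, and consider the system $0\le z_v\le1$ for $v\in V$ and $z_f\le z_v$ for $v\in f\in E\setminus\{e\}$. Form $|e|+1$ polyhedra by adding either $z_e\ge1$, or $z_e\ge 0$ and $z_u=0$ for one $u\in e$. Each has recession cone $C_e$ and lies in $Q_e$, as comparison with $\hat z$ shows. Each vertex of $\mathrm{MP}_G$ lies in one of them. Thus $Q_e$ is the convex hull of their union, and the disjunctive formulation of Balas [1] describes it with $O(|e|s)$ variables and constraints. Now apply (5). □

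## 3. Characterizations of the Running Intersection Relaxation

### 3.1. Hypergraph Acyclicity

A *β-cycle* of length $n\ge3$ consists of distinct nodes $v_1,\dots,v_n$ and members $e_1,\dots,e_n$ such that $e_i\cap\{v_1,\dots,v_n\}=\{v_i,v_{i+1}\}$, where $v_{n+1}=v_1$. A family is *β-acyclic* if it has no β-cycle.

A node is a *nest point* if the members containing it form a chain under inclusion. A *nest ordering* lists $V$ so that each node is a nest point once the earlier nodes have been removed from all members.

**Lemma 3.** (i) *A family is β-acyclic if and only if it has a nest ordering.*

(ii) *A β-acyclic family has a running intersection ordering that starts with any prescribed member.*

(iii) *β-acyclicity is preserved by deleting members, by intersecting all members with a fixed set, and by adding the intersection of two members.*

**Proof.** Part (i) is in Brault-Baron [4, characterization 16]. Part (ii) is due to Beeri et al. [2]; see [10, lemmas 1 and 4]. Neither is affected by repeated members or by members with at most one node.

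Each operation in (iii) preserves a given nest ordering. For the last one, if the current nest point lies in $f\cap g$, then the remaining parts of $f$ and $g$ are nested. The remaining part of $f\cap g$ therefore equals one of them. □

An edge $f$ disjoint from $e$ contributes $z_f-1\le0$ to $\lambda(e,K)$. Hence Lemmas 1 and 3 show that, for β-acyclic $G$,

$$\mathrm{MP}^{\rm RI}_G=\{z\in\mathrm{MP}^{\rm LP}_G: z_e\ge\lambda(e,K)\ \ \forall e\in E,\ \forall K\subseteq E\setminus\{e\}\}. \tag{6}$$

### 3.2. A Necessary Condition

**Proposition 2.** *If $H$ is the partial hypergraph formed by the edges of a β-cycle, then $\mathrm{MP}^{\rm SC}_H\ne\mathrm{MP}^{\rm RI}_H$.*

**Proof.** With the notation above, consider the following variant of a spanning-tree inequality [14]:

$$\sum_{i=1}^{n-1}z_{e_i}-\sum_{i=2}^{n-1}z_{v_i}\le z_{e_n}+\sum_{w\in e_n\setminus\{v_1,v_n\}}(1-z_w). \tag{7}$$

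We check it at a vertex of $\mathrm{MP}_H$. If $z_{e_j}=0$ for some $j<n$, use $z_{e_i}\le z_{v_{i+1}}$ for $i<j$ and $z_{e_i}\le z_{v_i}$ for $j<i<n$. The left side is then at most zero. Otherwise, the left side is one and $z_{v_1}=z_{v_n}=1$, so the right side is at least one. Thus (7) is a single-center inequality.

Give the value $1/2$ to $v_1,\dots,v_n$ and to $e_1,\dots,e_{n-1}$, the value $0$ to $e_n$, and the value $1$ to all other nodes. This point lies in $\mathrm{MP}^{\rm LP}_H$ and violates (7).

Now take a center $e_i$ with neighbors $K$. For $t\le1/2$, the graph $\Gamma((e_i)_t,K)$ has $|K|$ components. For $t>1/2$, it has at least two, because $(e_i)_t=\{v_i,v_{i+1}\}$ and no neighbor contains both nodes. Hence $\lambda(e_i,K)\le 1+|K|/2-|K|/2-1=0$. By Lemma 1, the point lies in $\mathrm{MP}^{\rm RI}_H$. □

### 3.3. A Sufficient Condition

Following [10], edges $e,f,g$ form a *kite* if $|e\cap f\cap g|\ge2$ and neither of $e\cap f$ and $e\cap g$ contains the other. We refine this notion by taking signs into account.

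Let $P$ and $M$ be families, whose members we call *positive* and *negative*, respectively. A *shared kite* consists of two distinct members $e,e'\in M$ and two members $f,g\in P$ such that

$$|e\cap e'\cap f\cap g|\ge2,\qquad (e\cap f)\setminus g\neq\emptyset,\qquad (e\cap g)\setminus f\ne\emptyset .$$

The following is our main technical result. Its proof is given in Section 5.

**Proposition 3.** *Suppose that $P+M$ is β-acyclic and has no shared kite. Let $z\in\mathbb R^{V+P+M}$ satisfy*

(a) *$0\le z_v\le1$ for $v\in V$, $z_f\le\mu(f)$ for $f\in P$, and $z_e\ge0$ for $e\in M$;*

(b) *$z_e\ge\lambda(e,K)$ for all $e\in M$ and $K\subseteq P$.*

*Then there is a random set $W\subseteq V$ such that*
$$\Pr[v\in W]=z_v\ \ (v\in V),\qquad \Pr[f\subseteq W]\ge z_f\ \ (f\in P),\qquad \Pr[e\subseteq W]\le z_e\ \ (e\in M).$$

**Theorem 1.** *Let $G$ be β-acyclic and let $c\in\mathbb R^{V+E}$. Suppose that the families $P=\{e\in E:c_e>0\}$ and $M=\{e\in E:c_e<0\}$ have no shared kite. Then*
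$$\max\{cz:z\in \mathrm{MP}^{\rm RI}_G\}=\max\{cz:z\in \mathrm{MP}_G\}.$$
*The equality persists when the node coordinates are fixed at any point of $[0,1]^V$.*

**Proof.** By (6), every $z\in\mathrm{MP}^{\rm RI}_G$ satisfies (a) and (b). The random set of Proposition 3 defines a point $\tilde z\in\mathrm{MP}_G$ with the same node coordinates and $c\tilde z\ge cz$. □

A shared kite needs two negative edges with two common nodes, and one of them must have at least four nodes. This gives the following.

**Corollary 1.** *Let $G$ be β-acyclic. The conclusion of Theorem 1 holds in each of these cases:*

(i) *$G$ has no kite;*

(ii) *any two negative edges have at most one common node;*

(iii) *every negative edge has at most three nodes.*

Case (i) applies to every $c$ and recovers [10, theorem 3]. In cases (ii) and (iii), the positive edges are restricted only by β-acyclicity.

Neither bound can be raised. By [10, example 2], the inequality $z_{123}+z_{124}-z_{12}-z_{1234}\le0$ is valid for the multilinear polytope of its β-acyclic support hypergraph, but not for the running intersection relaxation. Its four edges form a shared kite. We do not claim that every shared kite causes a gap.

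We can now answer the question of Section 1.

**Theorem 2.** *A hypergraph $G$ is β-acyclic if and only if $\mathrm{MP}^{\rm RI}_H=\mathrm{MP}^{\rm SC}_H$ for every partial hypergraph $H$ of $G$. In this case, $\mathrm{MP}^{\rm RI}_G$ is the set of coordinatewise minima of finitely many points of $\mathrm{MP}_G$ with equal node coordinates, and it has an extended formulation with $O(s^2)$ variables and constraints.*

**Proof.** If $G$ is β-acyclic, so is $H$. The coefficient vector of a single-center inequality has no shared kite, so the inequality is valid for $\mathrm{MP}^{\rm RI}_H$ by Theorem 1. Together with (2), this gives equality. The converse is Proposition 2, and the remaining statements follow from Proposition 1. □

### 3.4. Facet-Defining Inequalities

Given an inequality (1), let $D$ be the digraph on $e_0$ with an arc from $w$ to $u_k$ for each $k$ with $N_k\ne\emptyset$ and each $w\in N_k\setminus\{u_k\}$. Call $U\subseteq e_0$ *closed* if no arc of $D$ leaves $U$.

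**Theorem 3.** *Suppose that the support hypergraph $G$ of (1) is β-acyclic. Then (1) defines a facet of $\mathrm{MP}_G$ if and only if both of the following hold:*

(i) *$D$ has no directed cycle;*

(ii) *for each $f\in K$, there is a closed set $U_f$ such that $f\cap U_f$ meets at least two components of $\Gamma(U_f,K-f)$.*

**Proof.** Write (1) as $z_{e_0}\ge L(z)$, and abbreviate $\lambda(K'):=\lambda(e_0,K')$. Take $P=K$ and $M=\{e_0\}$. By Proposition 3 and Lemma 1, conditions (a) and (b) describe the polyhedron $Q_{e_0}=\mathrm{MP}_G+C_{e_0}$. Every nonzero direction in $C_{e_0}$ increases the slack of (1). Hence (1) defines the same face $F$ of $Q_{e_0}$ and of $\mathrm{MP}_G$.

*Necessity.* On $F$ we have $L(z)=z_{e_0}\ge\lambda(K)\ge L(z)$, so $z_{u_k}=\mu(N_k)$ by (4). Thus node values do not increase along arcs of $D$, and all sets $(e_0)_t$ are closed.

If (i) fails, two node coordinates are equal throughout $F$. If (ii) fails for $f$, then on $F$ Lemma 2(iii) gives
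$$\lambda(K-f)\le z_{e_0}=\lambda(K)=\lambda(K-f)+z_f-\mu(e_0\cap f).$$
Each point of $F$ then satisfies $z_f=z_u$ for some $u\in e_0\cap f$. Since $F$ is convex, one of these equations holds throughout $F$. In both cases $F$ satisfies a nontrivial equation that does not involve $z_{e_0}$, so it is not a facet.

*Sufficiency.* We work with the coordinates other than $z_{e_0}$. Fix $0<\varepsilon<1/|e_0|$. For $f\in K$, let $z^f$ have node values $1-\varepsilon$ on $U_f$ and $1$ elsewhere. By (i), we can choose $z^0$ with node values in $(1-\varepsilon,1)$ that decrease strictly along arcs and are largest outside $e_0$. At each of these points, set $z_g=\mu(g)=\mu(e_0\cap g)$ for all $g\in K$.

At each point we have $\lambda(K)=L$. By Lemma 2(iii), $\lambda(K')$ is nondecreasing in $K'\subseteq K$, and $\lambda(K-f)<\lambda(K)$ at $z^f$. Moreover, $L\ge\lambda(\emptyset)>0$.

Consider the average of these points. Its node values lie in $(0,1)$ and decrease strictly along arcs, and $L>0$ there. By convexity, it also satisfies $\lambda(K')<L$ for every proper subset $K'$ of $K$. Lower each $z_g$ slightly, so that $z_g<\mu(g)$ as well. All these strict inequalities now hold on an open set, on which $\lambda(K)=L$. Setting $z_{e_0}=L(z)$ maps this open set into $F$, so $F$ is a facet. □

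Condition (ii) can be checked in polynomial time. Two nodes that are disconnected in $\Gamma(U,K-f)$ stay disconnected when other nodes are removed from $U$. It therefore suffices to try, for each pair of nodes of $e_0\cap f$, the smallest closed set containing that pair.

The acyclicity assumption cannot be dropped. The inequality $z_{125}+z_{345}-z_{1234}\le1$ satisfies (i) and (ii), but it is the sum of the valid inequalities $z_{125}+z_{345}-z_{1234}-z_5\le0$ and $z_5\le1$. This example also shows that the sufficient condition of [10, proposition 4] needs an assumption on how neighbors meet outside the center.

### 3.5. Separation

**Theorem 4.** *Let $G$ be β-acyclic, with a given nest ordering, and let $z\in\mathrm{MP}^{\rm LP}_G$. For each $e_0\in E$, a running intersection inequality with center $e_0$ and smallest slack at $z$ can be found with $O(s)$ operations.*

**Proof.** We maximize $\lambda(S,K)$ over $K\subseteq E\setminus\{e_0\}$ by recursion on $S$, starting from $S=e_0$. We maintain $z_f\le\mu(S\cap f)$ for all $f\neq e_0$. If $S=\emptyset$, the maximum is one, attained by $K=\emptyset$.

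Otherwise, let $v$ be the first node of $S$ in the nest ordering, let $S':=S\setminus\{v\}$, and put
$$\delta:=\min\Big\{1-z_v,\ \min_{f\ne e_0,\ v\in f}\big(\mu(S'\cap f)-z_f\big)\Big\}.$$
Increase $z_f$ by $\delta$ for each $f\ne e_0$ containing $v$, and write $\lambda'$ for (3) with the new values. The invariant holds for $S'$. We claim that
$$\max_K\lambda(S,K)=\max_K\lambda'(S',K)-\delta.$$

By Lemma 2(iv), on both sides we may assume that at most one member of $K$ contains $v$. If exactly one does, then $\lambda(S,K)=\lambda'(S',K)-\delta$. If none does, then $\lambda(S,K)=\lambda'(S',K)-(1-z_v)$. This proves "$\le$".

It also proves "$\ge$", unless the optimal family $K$ on the right avoids $v$ and $\delta<1-z_v$. In that case, let $f$ attain the minimum defining $\delta$. Lemma 2(ii) and (iii) give $\lambda(S,K+f)\ge\lambda'(S',K)-\delta$, as required.

The argument constructs an optimal $K$. All numbers $\mu(S\cap f)$ and $|S\cap f|$ that it needs can be computed beforehand in $O(s)$ time. Each step, including retaining the largest member through $v$, then takes time proportional to the degree of $v$. Finally, discard the members of $K$ disjoint from $e_0$, find a running intersection ordering in linear time (Tarjan and Yannakakis [19]), and choose $u_k\in N_k$ with the smallest value. Lemma 1 completes the proof. □

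## 4. Inequalities with Several Negative Edges

We now measure what the relaxation misses, in the manner of Goemans [15]. Every valid inequality for $\mathrm{MP}_G$ can be written as

$$\sum_{e\in M}b_e(1-z_e)\le\rho(z), \tag{8}$$

where $M$ is its set of negative edges, $b_e>0$, and $\rho$ is an affine function of the remaining variables.

Suppose that $G$ is β-acyclic and $|M|=k\ge1$. Each inequality $b_e(1-z_e)\le\rho(z)$ is single-center. By Theorem 2, the left side of (8) is therefore at most $k\rho(z)$ on $\mathrm{MP}^{\rm RI}_G$. The next result shows that the factor $k$ is best possible.

**Theorem 5.** *Let $1\le\ell\le k$ and $q\ge3$ be integers. There are a β-acyclic hypergraph with fewer than $q^{k+1}$ nodes, a valid inequality (8) with $|M|=k$, and a point $z$ that satisfies every valid inequality with at most $\ell$ negative edge coefficients, such that*
$$\sum_{e\in M}b_e(1-z_e)\ \ge\ \frac{q-1}{q+1}\cdot\frac k\ell\cdot\rho(z)\ >\ 0.$$

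**Proof.** Let $V$ be the node set of the complete $q$-ary tree of depth $k$ with root $r$. Let $P$ consist of the node sets of its $q^k$ root-to-leaf paths. Let $M=\{e_1,\dots,e_k\}$, where $e_j$ contains all nodes of depth at most $j$. Listing the nodes by decreasing depth gives a nest ordering of $P+M$.

Write $x:=1-z$ and $x_{e_0}:=x_r$. Consider
$$\sum_{j=1}^kq^{-j}(x_{e_j}-x_{e_{j-1}})\le q^{-k}\sum_{f\in P}(x_f-x_r).$$
At a vertex of the multilinear polytope, both sides vanish if $x_r=1$ or $x=0$. Otherwise, let $j$ be the least depth of a node with $x_v=1$. The left side is $q^{-j}$, and $q^{k-j}$ paths contain that node. So the inequality is valid. It has the form (8) with
$$b_{e_j}\ge(1-1/q)q^{-j},\qquad \rho=q^{-k}\sum_{f\in P}x_f-(1-1/q)x_r.$$

Let $\varepsilon:=1/(1+q^k)$. Define the point by $x_v=\varepsilon$ for $v\in V$, $x_f=2\varepsilon$ for $f\in P$, and $x_{e_j}=\varepsilon(1+q^j/\ell)$. Then $\rho=\varepsilon(1+1/q)$, and the left side of (8) is at least $\varepsilon(1-1/q)k/\ell$.

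It remains to check the inequalities with at most $\ell$ negative edges. For $1\le j\le k$, let $x^j$ come from the following random set $V\setminus W$:

- all nodes not at depth $j$, with probability $\varepsilon$;
- each single node at depth $j$, with probability $\varepsilon$;
- the empty set, with the remaining probability.

For $x^0$, take the set of leaves and its complement with probability $\varepsilon$ each, and the empty set otherwise. All these points agree with $x$ on $V$ and $P$. For $j\geq1$, the coordinate $x^j_{e_i}$ is $\varepsilon$ if $i<j$ and $\varepsilon(1+q^j)$ otherwise. The coordinate $x^0_{e_i}$ is $\varepsilon$ if $i<k$ and $2\varepsilon$ if $i=k$.

Let $az\le\alpha$ be valid with at most $\ell$ negative edge coefficients, and let $I:=\{j:a_{e_j}<0\}$. Form $\tilde x$ by giving weight $1/\ell$ to each $x^j$ with $j\in I$, and the remaining weight to $x^0$. Then $\tilde x_{e_i}\ge x_{e_i}$ for $i\in I$. For $i\notin I$, we have $\tilde x_{e_i}\le x_{e_i}$, because $q+\dots+q^{i-1}\le q^i/2$ and $\ell\le q^k/2$. Hence $az\le a(1-\tilde x)\le\alpha$. □

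Taking $\ell=1$ and $q\to\infty$ shows that the factor $k$ is tight for $\mathrm{MP}^{\rm RI}_G$. Taking $q=3$ gives a factor $\Omega(\log|V|/\ell)$. In particular, inequalities involving a bounded number of edges cannot approximate the multilinear polytopes of all β-acyclic hypergraphs within a constant factor in this sense. We do not know whether $\mathrm{MP}^{\rm RI}_G$ always achieves the factor $O(\log|V|)$ on these hypergraphs.

## 5. Technical Proofs

This section proves Proposition 3. We first show how neighbors can be exchanged between two inequalities.

### 5.1. Exchanging Neighbors

Let $K$ be a family and let $J\subseteq V$. For each inclusionwise maximal set among $\{g\cap J:g\in K\}$ that has at least two nodes, select one member $g$ that produces it. We call the selected family a *$J$-basis* of $K$.

**Lemma 4.** *Suppose that $K+J$ is β-acyclic, and let $A$ be a $J$-basis of $K$. For every $U\subseteq V$, distinct components of $\Gamma(U\cap J,A)$ lie in distinct components of $\Gamma(U,K)$.*

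**Proof.** Partition $K$ into *blocks* according to the components of $\Gamma(V\setminus J,K)$. We first show that each block $B$ has a member $g_B$ with $g\cap J\subseteq g_B$ for all $g\in B$.

By Lemma 3, the family $B+J$ has a running intersection ordering $J,g_1,\dots,g_m$. Give each $g_i$ a parent, namely an earlier set that contains the intersection of $g_i$ with the union of all earlier sets. This defines a tree rooted at $J$.

Consider the members containing a node $w\notin J$. Each of them except the first has a parent containing $w$, so they all lie in one subtree below the root. Since $B$ is connected through nodes outside $J$, there is only one such subtree, and its root is $g_1$. Each $g_i\cap J$ is contained in the parent of $g_i$, so we may take $g_B:=g_1$.

In $\Gamma(U,K)$, identify the members of each block $B$ and their nodes outside $J$ to a single vertex. Discard the remaining nodes outside $J$, which are isolated. It suffices to prove the statement for the resulting graph, since identification can only merge components. In this graph the blocks are pairwise nonadjacent, and the neighbors of $B$ are $g_B\cap U\cap J$.

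If $g\in A$ lies in $B$, then $g\cap J=g_B\cap J$ by maximality. Hence different members of $A$ lie in different blocks, and these blocks together with $U\cap J$ induce a copy of $\Gamma(U\cap J,A)$. For any other block $B$, the set $g_B\cap J$ has at most one node or is contained in a member of $A$. Such a block is adjacent to at most one component of the copy, so it does not join two of them. □

**Lemma 5.** *Let $S,S',f\subseteq V$, and let $K,K'$ be families. Suppose that $J:=S'\cap f$ is contained in $S$ and that $K+J$ is β-acyclic. Let $A$ be a $J$-basis of $K$, and suppose that $S\cap g\subseteq f$ for all $g\in A$. Then*
$$\lambda(S,K)+\lambda(S',K'+f)\le\lambda\big(S,(K\setminus A)+f\big)+\lambda(S',K'+A).$$

**Proof.** The same members occur on both sides, so it suffices to compare the integrands in (3). Fix $t$, and let $h:=\kappa(J_t,A)$. We prove

$$\kappa(S'_t,K'+A)\le\kappa(S'_t,K'+f)+h-1, \tag{9}$$

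$$\kappa\big(S_t,(K\setminus A)+f\big)\le\kappa(S_t,K)-h+1. \tag{10}$$

At most $h$ components of $\Gamma(S'_t,K'+A)$ meet $J_t\cup A$. Since $f\cap S'_t=J_t$, every other component is also a component of $\Gamma(S'_t,K'+f)$, and it does not contain $f$. This proves (9).

By Lemma 4, exactly $h$ components of $\Gamma(S_t,K)$ meet $J_t\cup A$. Take a vertex outside $A$ in one of them, and follow a shortest path to $J_t\cup A$. The path either ends in $J_t\subseteq f$, or enters some $g\in A$ from a node of $S\cap g\subseteq f$. In both cases the vertex is connected to $f$ in $\Gamma(S_t,(K\setminus A)+f)$. The other components contain no member of $A$, so each remains connected. This proves (10).

Adding (9) and (10) and integrating gives the result. □

### 5.2. Proof of Proposition 3

We use induction on $|V|$. If $V=\emptyset$, all members are empty. Condition (a) gives $z_f\le1$, and (b) with $K=\emptyset$ gives $z_e\ge1$, so $W=\emptyset$ works.

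Otherwise, let $v$ be a nest point of $P+M$. Write $\bar S:=S\setminus\{v\}$ for any set $S$, and let $P_0$ be the family of positive members that avoid $v$.

**5.2.1. Removing the Nest Point.** For $e\in M$, define

$$d_e:=\max\Big\{0,\ \max_{K\subseteq P_0}\lambda(\bar e,K)-z_e\Big\}. \tag{11}$$

If $v\notin e$, then $d_e=0$ by (b). If $v\in e$, then (b) and Lemma 2(i) give

$$d_e\le1-z_v. \tag{12}$$

For $f\in P_0$, let $d_f:=0$. For $f\in P\setminus P_0$, let

$$d_f:=\max\{d_e: e\in M,\ f\subseteq e\}, \tag{13}$$

where an empty maximum is zero.

The *reduced instance* has node set $\bar V$ and the same node values. Each member $p$ of $P+M$ is replaced by $\bar p$, with value $z_p+d_p$. This family is β-acyclic. It has no shared kite, since one would also be a shared kite of the original family.

**Claim 1.** The reduced instance satisfies (a).

**Proof of Claim.** We only need to check $z_f+d_f\le\mu(\bar f)$ for $f\in P$ with $d_f>0$. In this case $v\in f$, and

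$$d_f=\lambda(\bar e,K)-z_e\quad\text{for some } e\in M \text{ with } f\subseteq e \text{ and some } K\subseteq P_0. \tag{14}$$

By (b) and Lemma 2(ii) and (iii),
$$z_e\ge\lambda(e,K+f)=\lambda(\bar e,K+f)\ge\lambda(\bar e,K)+z_f-\mu(\bar f).$$
This is the required inequality. □

**Claim 2.** The reduced instance satisfies (b).

**Proof of Claim.** Consider a negative member $e'$ and a subfamily of $P$. The members containing $v$ are nested. By Claim 1 and Lemma 2(iv), applied to the reduced instance, we may assume that the subfamily has at most one of them. If it has none, the required inequality follows from (11).

Otherwise, the subfamily is $K'+f$ with $K'\subseteq P_0$ and $v\in f$. We must show

$$\lambda(\bar e',K'+f)+d_f\le z_{e'}+d_{e'}. \tag{15}$$

By Lemma 2(ii) and (b), we have $\lambda(\bar e',K'+f)\le z_{e'}$. Thus we may assume $d_f>d_{e'}$. Choose $e$ and $K$ as in (14). Since $d_e\ge d_f>d_{e'}$, the members $e$ and $e'$ are distinct.

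Let $J:=\bar e'\cap f$, so that $J\subseteq\bar e$. The family $K+J$ is β-acyclic by Lemma 3(iii). Indeed, it arises from $P+M$ by adding $e'\cap f$, removing $v$, and deleting members. Let $A$ be a $J$-basis of $K$.

For $g\in A$, the set $e\cap e'\cap f\cap g$ contains $g\cap J$ and so has at least two nodes. Also, $v\in(e\cap f)\setminus g$. Since there is no shared kite, it follows that $e\cap g\subseteq f$. Lemma 5 therefore applies with $S=\bar e$ and $S'=\bar e'$, and gives
$$\lambda(\bar e,K)+\lambda(\bar e',K'+f)\le\lambda\big(\bar e,(K\setminus A)+f\big)+\lambda(\bar e',K'+A).$$

The first term on the right is at most $z_e$, by Lemma 2(ii) and (b). In the second term, a member of $P_0$ may occur twice. By Lemma 2(iv), deleting the second copy does not decrease the term, so it is at most $z_{e'}+d_{e'}$ by (11). Subtracting $z_e$ and using (14) gives (15). □

**5.2.2. Restoring the Nest Point.** By induction, there is a random set $W'\subseteq\bar V$ for the reduced instance. It already meets the requirements for all nodes other than $v$ and for all members that avoid $v$.

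For a set $p$ containing $v$, let $\pi_p:=\Pr[\bar p\subseteq W']$. For members $f\in P$ and $e\in M$ containing $v$, we have

$$\pi_f\ge z_f+d_f,\qquad \pi_e\le z_e+d_e. \tag{16}$$

Define, for $y\in[0,1]$,
$$\psi(y):=\min\Big\{y,\ z_v,\ \min_{e\in M:\,v\in e}\big(z_e+\max\{y-\pi_e,0\}\big)\Big\}.$$
This function is nondecreasing and 1-Lipschitz, and $\psi(0)=0$. By (12) and (16), we have $z_e+1-\pi_e\ge1-d_e\ge z_v$, so $\psi(1)=z_v$.

Let $\{v\}=p_0\subset p_1\subset\dots\subset p_m$ be the distinct sets among $\{v\}$ and the members containing $v$. Put $\pi_i:=\pi_{p_i}$ and $\pi_{m+1}:=0$, and note that $\pi_0=1$. Let $Y_i$ be the event that $i$ is the largest index with $\bar p_i\subseteq W'$. It has probability $\pi_i-\pi_{i+1}$.

Obtain $W$ from $W'$ as follows. On each event $Y_i$ of positive probability, add $v$ with conditional probability
$$\frac{\psi(\pi_i)-\psi(\pi_{i+1})}{\pi_i-\pi_{i+1}}\in[0,1].$$
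Summing over $Y_i,\dots,Y_m$ gives $\Pr[p_i\subseteq W]=\psi(\pi_i)$. In particular, $\Pr[v\in W]=z_v$, and $\Pr[e\subseteq W]=\psi(\pi_e)\le z_e$ for each $e\in M$ containing $v$.

It remains to show that $\psi(\pi_f)\ge z_f$ for each $f\in P$ containing $v$. We have $\pi_f\ge z_f$ by (16), and $z_v\ge z_f$ by (a). Let $e\in M$ contain $v$. Since $v$ is a nest point, there are two cases.

- If $e\subseteq f$, then (b) gives $z_e\ge\lambda(e,\{f\})=z_f$.
- If $f\subseteq e$, then (13) and (16) give $z_e+\pi_f-\pi_e\ge z_f+d_f-d_e\ge z_f$.

Thus every term in the minimum defining $\psi(\pi_f)$ is at least $z_f$. This completes the induction. □
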